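# Approximation Thresholds for Last Truck Scheduling with a Common Daily Demand Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Benidis, Paschos, Gross and Iosifidis showed that scheduling last trucks for next-day delivery is NP-hard to approximate beyond $1-1/e\approx0.6321$. Their proof places every order in one timeslot. We determine how much can be gained when orders instead follow a daily profile shared by all products and stations.

For **every** profile, all three variants of the problem are NP-hard to approximate within $e^{-1/e}\approx0.6922$, even if all connections have the same departure window. For such networks we find the exact threshold of each profile and show that the constant $e^{-1/e}$ is best possible.

We also evaluate the thresholds for a constant order rate, in the limit of long windows. With equal windows, the threshold is an explicit constant $\alpha^\star\approx0.6648$. With unequal windows, it is $16/25$ under inbound capacities, and $1-1/e$ under outbound capacities or both kinds together. In the last case the matching algorithm is randomized.

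## 1 Introduction

### 1.1 Motivation

In the model of Benidis et al. (2023), a retailer chooses when the last truck leaves each fulfillment center (FC) for each delivery station (DS). A later truck carries more of the day's orders, but only a limited number of trucks can leave an FC, or reach a DS, together. With only one of these two limits, pipage rounding achieves the ratio $1-1/e$. With both, the guarantee they give is $1/2-\varepsilon$. They also prove that $1-1/e$ cannot be exceeded under inbound limits.

That proof uses a day consisting of one timeslot. A truck that misses the slot is worthless, so no scheduling takes place. When orders accumulate through the day, a displaced truck keeps most of its value, and an algorithm can give the best slots to its most useful trucks. Retailers know when their customers order, so one may hope for much better guarantees on the profiles that occur. We show that the possible gain is small, and we compute it.

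### 1.2 Contributions

Call the set of slots in which a truck can leave and still arrive on time the *window* of its connection. We assume throughout that all demand follows one daily profile.

**An exact characterization (Section 4).** For any prescribed profile and window lengths, the threshold of each one-sided variant is the worst ratio between a concave program and the integer optimum. The same holds for the two-sided variant when windows are equal.

**A barrier for every profile (Section 5).** With equal windows, the three variants have the same threshold $\alpha(w)$, given by a finite convex program in the profile $w$. These thresholds form a dense subset of $[1-1/e,\ e^{-1/e})$. The upper bound comes from one construction that is hard at all times of the day simultaneously.

**Exact constants for steady demand (Sections 5 and 6).** For a constant order rate, in the limit of long windows, the thresholds are as follows.

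| Capacity constraints | Equal windows | Unequal windows |
|---|---|---|
| Inbound | $\alpha^\star\approx0.6648$ | $16/25$ |
| Outbound | $\alpha^\star$ | $1-1/e$ |
| Both | $\alpha^\star$ | $1-1/e$ |

Every entry has both a hardness proof and an algorithm. The hardness results in the table hold even with one dock door per facility. The last row improves on the ratio $1/2-\varepsilon$ for these instances.

## 2 Literature Review

Benidis et al. (2023) introduced the problem, and Brubaker et al. (2025) developed computational methods for a richer version. With one timeslot, the inbound variant contains maximum coverage, and the outbound variant contains welfare maximization with coverage valuations. Both have threshold $1-1/e$ (Feige, 1998; Khot et al., 2008). The ratio $1/2-\varepsilon$ for the two-sided variant follows from local search over two matroids (Lee et al., 2010).

The closest maximization problem is the product ranking problem of Asadpour et al. (2020), whose objective is a weighted sum over the prefixes of an ordering. They obtain $1-1/e$ and prove tightness by putting all the weight on one prefix. Our profile plays the role of their weights. We know of no earlier determination of the threshold for each prescribed profile.

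Our hardness proofs owe most to Feige, Lovász and Tetali (2004). They combined differently weighted copies of Feige's set system to obtain the threshold 4 for min-sum set cover. Bansal et al. (2021) extended that result to $\ell_p$ norms, and used *kernels* to spread a fractional schedule over time. We borrow both ideas. Their bounds concern the minimization of cover times and do not yield the ratios studied here.

The concave objective we use is the Poisson rounding objective of Dughmi et al. (2011). Barman et al. (2021) prove Poisson-type thresholds for another family of coverage problems. Our pipage step is that of Ageev and Sviridenko (2004); see also Gandhi et al. (2006).

## 3 Problem Definition

### 3.1 System Model

**Network and demand.** We index FCs by $i$, DSs by $j$, products by $k$, and departure slots by $t\in[T]=\{1,\dots,T\}$. Let $a_{ik}=1$ if $i$ stocks $k$, and $a_{ik}=0$ otherwise. The demand for $k$ at $j$ that becomes ready in slot $t$ is a rational number $d_{jkt}\ge0$.

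**Windows and ranks.** Transit times $\delta_{ij}$ are whole numbers of slots, and DS $j$ has an arrival deadline $t_j^{\rm(ad)}$. Connection $(i,j)$ has a window of length
$$D_{ij}=\max(t_j^{\rm(ad)}-\delta_{ij},0)\le T.$$
Any matrix of window lengths arises from suitable transit times. A truck $(i,j,t)$ is *admissible* if $1\le t\le D_{ij}$, and its *rank* is $D_{ij}+1-t$. Two trucks reach a DS together exactly when they have the same rank.

### 3.2 Optimization Model

A schedule is a binary vector $x$ supported on admissible trucks. It covers the demand
$$g(x)=\sum_{j,k,t}d_{jkt}\Big(1-\prod_{i,\ \tau\ge t}(1-a_{ik}x_{ij\tau})\Big).$$
For positive integer capacities, the outbound and inbound constraints are
$$\sum_jx_{ijt}\le c_i^{\rm(ob)}\quad\forall i,t,\qquad\qquad \sum_ix_{i,j,D_{ij}+1-r}\le c_j^{\rm(ib)}\quad\forall j,r.$$
Problem $\mathcal P^{\rm(ob)}$ maximizes $g$ under the first family of constraints, $\mathcal P^{\rm(ib)}$ under the second, and $\mathcal P$ under both. We write $\mathrm{opt}$ for the optimum. Only the latest truck on a connection matters, so the rule of one truck per connection can be imposed or dropped freely.

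### 3.3 Problem Variations

A *profile* is a rational vector $w\ge0$ of length $T$ with $w_1>0$. The last condition loses nothing, since slots before the first order can be deleted. An instance *has profile $w$* if $d_{jkt}=d_{jk}w_t$ for all $j,k,t$.

Let $\mathcal C(w,\mathcal D)$ be the set of instances with profile $w$ whose nonzero window lengths lie in $\mathcal D$. Network size, inventories, capacities and the volumes $d_{jk}$ are unrestricted. A *family* is any union of such sets. We focus on two:

- $\mathcal E(w)=\mathcal C(w,\{T\})$, the instances with profile $w$ and *equal windows*;
- $\mathcal S_L=\bigcup_{T\ge L}\mathcal C(\mathbf 1_T,\{L,\dots,T\})$, the instances with *steady* demand and nonzero window lengths at least $L$.

A problem has *threshold* $\alpha$ if, for every $\varepsilon>0$, the ratio $\alpha-\varepsilon$ is achievable in polynomial time and the ratio $\alpha+\varepsilon$ is NP-hard to achieve.

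## 4 Theoretical Analysis of the Three Variants

### 4.1 Problem Reformulation

Give each admissible truck an *intensity* $z_{ijt}\ge0$, which may exceed 1, and define
$$\Phi(z)=\sum_{j,k,t}d_{jkt}\Big(1-\exp\Big(-\sum_{i,\ \tau\ge t}a_{ik}z_{ij\tau}\Big)\Big).$$
Let $\Phi^\star$ be the maximum of this concave function under the capacity constraints of the variant at hand. Taking $z$ to be an optimal schedule shows that $\Phi^\star\ge(1-1/e)\,\mathrm{opt}$.

> **Algorithm 1.** Maximize $\Phi$. Set $x_{ijt}=1-e^{-z_{ijt}}$. Apply pipage steps to $x$ until it is integral.

**Lemma 1.** *For $\mathcal P^{\rm(ob)}$, for $\mathcal P^{\rm(ib)}$, and for $\mathcal P$ with equal windows, Algorithm 1 finds a feasible schedule of value at least $\Phi^\star-\varepsilon\cdot\mathrm{opt}$ in deterministic polynomial time.*

**Proof.** See Appendix A.

### 4.2 Complexity Analysis

A single instance on which $\Phi^\star$ is small yields a lower bound for all polynomial-time algorithms.

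**Theorem 1.** *Fix a variant and a family. Let $\gamma$ be the infimum of $\Phi^\star/\mathrm{opt}$ over the instances of the family with $\mathrm{opt}>0$. For every $\varepsilon>0$, the ratio $\gamma+\varepsilon$ is NP-hard to achieve on this family. In the cases covered by Lemma 1, the threshold is therefore $\gamma$.*

**Proof.** See Appendix B.1.

The reduction replaces each connection by a hard set system, without changing the profile or the windows. We will apply it to *stars*. An inbound star has one DS, and an outbound star has one FC. All capacities are 1, and connection $s$ carries a private product with demand $\rho_sw_t$. We allow real weights $\rho_s$, since $\Phi^\star$ and $\mathrm{opt}$ are continuous in them.

### 4.3 Guarantees

To bound $\gamma$ from below, we spread each truck of an optimal schedule over several ranks.

**Definition 1.** A *kernel* is a collection of nondecreasing functions $H_s:\{0,\dots,T\}\to\mathbb R_+$, for $s\in[T]$, such that $H_s(0)=0$ and
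$$\sum_s\big(H_s(m)-H_s(m-1)\big)\le1\qquad\forall m\in[T].$$

**Lemma 2.** *Consider $\mathcal P^{\rm(ib)}$ on $\mathcal C(w,\mathcal D)$, or any variant if $\mathcal D=\{T\}$. Suppose that a kernel satisfies*
$$\sum_{m=1}^Dw_{D+1-m}\big(1-e^{-H_s(m)}\big)\ \ge\ \alpha\sum_{m=s}^Dw_{D+1-m}\qquad\forall D\in\mathcal D,\ s\le D.\tag{1}$$
*Then $\Phi^\star\ge\alpha\cdot\mathrm{opt}$.*

**Proof.** See Appendix B.2.

## 5 Thresholds for Equal Windows

### 5.1 The Threshold of a Profile

Put $b_m=w_{T+1-m}$. For weights $\rho\in\mathbb R_+^T$, define
$$F_\rho(m)=\sum_{s\le m}\rho_s,\qquad G_\rho(\mu)=\max\Big\{\sum_s\rho_s(1-e^{-h_s}):\ h\ge0,\ \sum_sh_s=\mu\Big\}.$$
In a star, $F_\rho(m)$ is the weight collected by the first $m$ connections. The value $G_\rho(m)$ is the most that $m$ units of intensity can collect.

**Theorem 2.** *On $\mathcal E(w)$, each of the three variants has threshold*
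$$\alpha(w)=\max_{\text{kernels }H}\ \min_{s\in[T]}\frac{\sum_mb_m(1-e^{-H_s(m)})}{\sum_{m\ge s}b_m}=\min_{\rho\ge0,\ \rho\ne0}\frac{\sum_mb_mG_\rho(m)}{\sum_mb_mF_\rho(m)}.\tag{2}$$

**Proof.** See Appendix B.3.

### 5.2 A Barrier for Every Profile

**Theorem 3.** *Every profile, of any length, satisfies*
$$1-1/e\le\alpha(w)<e^{-1/e},$$
*and the values $\alpha(w)$ are dense in this interval. In particular, for every $w$, all three variants are NP-hard to approximate within $e^{-1/e}$ on $\mathcal E(w)$.*

**Proof.** See Appendix B.4.

The hard star has weights $\rho_s\approx s^{-1/e}$. For these weights, $G_\rho(m)<e^{-1/e}F_\rho(m)$ for every $m$ at once, so no weighting of the slots helps. The profiles that approach the bound spread their demand over many scales of distance from the deadline.

### 5.3 Steady Demand

Let $\theta\approx0.4199$ be the unique root in $(0,\pi/6)$ of
$$(1-4\sin^2\theta)\,e^{(\pi/2+\theta)\tan\theta}=2\sin\theta,\tag{3}$$
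and set $\alpha^\star=4\sin^2\theta\approx0.6648$.

**Theorem 4.** $(1-1/T)\,\alpha^\star\le\alpha(\mathbf 1_T)\le\alpha^\star+O(1/T)$.

**Proof.** See Appendix B.5.

In the continuous limit, the two sides of (2) meet at the solution of a second-order linear differential equation. Equation (3) is its boundary condition.

## 6 Thresholds for Unequal Windows

### 6.1 The Partial Problems

Different transit times remove most of the gain in Theorem 4. They also separate the two one-sided variants.

**Theorem 5.** *For every $L\ge1$, the following hold on $\mathcal S_L$.*

1. *The threshold of $\mathcal P^{\rm(ib)}$ lies between $\frac{16}{25}\cdot\frac{L}{L+8}$ and $\frac{16}{25}$.*
2. *The threshold of $\mathcal P^{\rm(ob)}$ is $1-1/e$.*
3. *For every $\varepsilon>0$, $\mathcal P$ is NP-hard to approximate within $1-1/e+\varepsilon$.*

**Proof.** See Appendix B.6.

At an FC, every slot can be the deadline of a different connection, in which case no truck can be moved later. At a DS, all connections share one arrival deadline. Every truck of rank above 1 can then be moved later, and this freedom accounts for the difference between $1-1/e$ and $16/25$.

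### 6.2 A Matching Algorithm for $\mathcal P$

Lemma 1 does not cover $\mathcal P$ with unequal windows. Under steady demand, however, moving a late truck by a few slots costs little. We select trucks independently and then remove collisions by such moves.

**Theorem 6.** *For every $\varepsilon>0$ there is an $L$ such that a randomized polynomial-time algorithm achieves expected ratio $1-1/e-\varepsilon$ for $\mathcal P$ on $\mathcal S_L$.*

**Proof.** See Appendix B.7.

The capacities produced by Theorem 1 grow with the input. For steady demand, they can be exchanged for a finer time grid.

**Corollary 1.** *Fix $L$ and $\varepsilon>0$. For each entry $\alpha$ of the table in Section 1.2, the ratio $\alpha+\varepsilon$ is NP-hard to achieve on the corresponding instances in $\mathcal S_L$ with all capacities equal to 1. Here $T$ is part of the input.*

**Proof.** See Appendix B.8.

## 7 Discussion & Conclusions

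The hardness of last truck scheduling does not depend on orders arriving together. Unless P = NP, no common daily profile permits the ratio $e^{-1/e}$. A constant order rate permits only about $0.6648$, and unequal transit times remove most or all of that gain. Substantially better guarantees would have to use other structure, such as limited overlap between inventories.

Two questions are not settled here. For $\mathcal P$ with unequal windows, our algorithm needs steady demand and long windows, so we do not determine the threshold of the unrestricted problem. Also, the examples behind Theorem 5 use windows of very different lengths. When the ratio between window lengths is bounded, Theorem 1 still characterizes the one-sided thresholds, but we have no closed form for them.

## Appendix A: Pipage Step

We prove Lemma 1. The vector $x=1-e^{-z}$ has entries in $[0,1]$ and satisfies $g(x)=\Phi(z)$. It obeys the capacities because $x\le z$. Convex optimization, followed by rounding $x$ down to rationals, loses at most $\varepsilon\cdot\mathrm{opt}$ and takes polynomial time.

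View each truck as an edge joining its outbound vertex $(i,t)$ to its inbound vertex $(j,r)$, where $r$ is its rank. If one side is unconstrained, give each truck a private vertex on that side. In any connected component, the trucks bound for a given DS share a vertex:

- For $\mathcal P^{\rm(ob)}$, a component contains at most one such truck.
- For $\mathcal P^{\rm(ib)}$, a component is a star centered at some $(j,r)$.
- For $\mathcal P$ with equal windows, all trucks of a component have the same slot and rank.

Choose a cycle of fractional edges or, if there is none, a maximal path of them. Add $+\eta$ and $-\eta$ alternately along it. At most two trucks of each DS change, and if two do, they change with opposite signs. Each product in the definition of $g$ is therefore either affine in $\eta$ or a nonnegative multiple of $(1-x-\eta)(1-x'+\eta)$. So $g$ is convex in $\eta$.

Move $\eta$ to the better end of the interval that keeps all entries in $[0,1]$. The objective does not decrease, and one more entry becomes integral. Loads change only at the ends of a path. Each end has a single fractional edge, so its integer capacity remains satisfied. ∎

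## Appendix B: Proofs

We write $y^+=\max(y,0)$ and $\ln^+y=\ln\max(y,1)$. The following elementary fact is used repeatedly.

**(W)** For $p\ge0$ and $\lambda>0$, the function $p(1-e^{-h})-\lambda h$ has the unique maximizer $h=\ln^+(p/\lambda)$ on $h\ge0$. At that point, $p(1-e^{-h})=(p-\lambda)^+$.

### B.1 Proof of Theorem 1

We use Feige's theorem in the form given by Feige, Lovász and Tetali (2004). For all constants $c_0,\eta>0$, given sets $A_0,\dots,A_{n-1}\subseteq U$ and an integer $\kappa$, it is NP-hard to distinguish the following cases.

- **Yes:** some $\kappa$ of the sets cover $U$.
- **No:** for every $\ell\le c_0\kappa$, any $\ell$ sets cover at most a fraction $1-(1-1/\kappa)^\ell+\eta$ of $U$.

Take $c_0\ge\ln(1/\eta)$. We may assume $\kappa\ge c_0/\eta$, since bounded $\kappa$ is handled by enumeration. For $\ell\le c_0\kappa$ we have $e^{-\ell/\kappa}-(1-1/\kappa)^\ell\le\ell/(2\kappa^2)\le\eta$. Thus, in the No case, any $\ell$ sets cover at most a fraction
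$$1-e^{-\ell/\kappa}+2\eta.\tag{4}$$
This also holds for $\ell>c_0\kappa$, where the bound exceeds 1.

**Removing overlaps.** Fix an instance of the family with $\Phi^\star/\mathrm{opt}<\gamma+\varepsilon/2$, and an optimal schedule for it. Assign each pair $(j,k)$ to an FC that sends the latest truck carrying $k$ to $j$, and discard the pair if there is no such truck. Let $\rho_{ij}$ be the sum of $d_{jk}$ over the pairs $(j,k)$ assigned to $i$.

Let $N$ be the instance on the same network in which connection $(i,j)$ has one private product with demand $\rho_{ij}w_t$. The chosen schedule keeps its value, and $\Phi$ does not increase at any point. Hence $\Phi^\star(N)/\mathrm{opt}(N)<\gamma+\varepsilon/2$. The size of $N$ is a constant.

**The reduction.** Build an instance $\widehat N$ as follows.

- Its FCs are $(i,u)$ and its DSs are $(j,v)$, for $u,v\in\mathbb Z_n$.
- The window between $(i,u)$ and $(j,v)$ has length $D_{ij}$. All capacities are multiplied by $\kappa$.
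- There is a product $(i,j,v,o)$ for every $o\in U$. It is demanded only at $(j,v)$, with demand $\rho_{ij}w_t/|U|$. It is stocked exactly at the FCs $(i,u)$ with $o\in A_{u-v}$.

This instance has polynomial size and belongs to the family.

**Yes case.** Let $C$ be the set of indices of a cover, with $|C|=\kappa$. For every truck $(i,j,t)$ of an optimal schedule of $N$, every $v$, and every $c\in C$, send a truck from $(i,v+c)$ to $(j,v)$ in slot $t$. Each original truck then uses every copy of $i$ and of $j$ exactly $\kappa$ times. The schedule is feasible and has value $n\cdot\mathrm{opt}(N)$.

**No case.** Take any feasible schedule of $\widehat N$. Let $z_{ijt}$ be the number of its slot-$t$ trucks from copies of $i$ to copies of $j$, divided by $\kappa n$. Summing the constraints over copies shows that $z$ obeys the capacities of $N$.

The number of trucks from copies of $i$ to $(j,v)$ in slot $t$ or later has average $\kappa\sum_{\tau\ge t}z_{ij\tau}$ over $v$. By (4) and Jensen's inequality, the schedule has value at most $n(\Phi(z)+2\eta\Lambda)$, where $\Lambda$ is the total demand of $N$.

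Choosing $\eta<\varepsilon\cdot\mathrm{opt}(N)/(4\Lambda)$ makes the ratio between the two cases smaller than $\gamma+\varepsilon$. ∎

### B.2 Proof of Lemma 2

Take an optimal schedule with at most one truck per connection. Replace a truck of rank $s$, on a connection with window length $D$, by intensity $H_s(m)-H_s(m-1)$ at each rank $m\le D$ of that connection.

DS $j$ receives at most $c_j^{\rm(ib)}$ trucks of each rank $s$. Its new load at rank $m$ is therefore at most
$$c_j^{\rm(ib)}\sum_s\big(H_s(m)-H_s(m-1)\big)\le c_j^{\rm(ib)}.$$
With equal windows, ranks correspond to departure slots, so the same argument applies at the FCs.

Fix $(j,k)$, and suppose that the latest truck carrying $k$ to $j$ has rank $s$ and window length $D$. The pair contributes $d_{jk}\sum_{m=s}^Dw_{D+1-m}$ to $\mathrm{opt}$. In $\Phi$, its demand of slot $D+1-m$ receives intensity at least $H_s(m)$. Apply (1) and sum over the pairs. ∎

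### B.3 Proof of Theorem 2

Fix $\rho\ne0$ and $\mu>0$, and let $\lambda(\mu)$ solve $\sum_s\ln^+(\rho_s/\lambda)=\mu$. By (W), the maximum defining $G_\rho(\mu)$ is attained at $h_s=\ln^+(\rho_s/\lambda(\mu))$. It follows that
$$G_\rho(\mu)=\sum_s(\rho_s-\lambda(\mu))^+,\qquad G_\rho'(\mu)=\lambda(\mu).\tag{5}$$
Since $\lambda(\mu)$ decreases, these maximizers for $\mu=1,\dots,T$ form a kernel. Every kernel has $\sum_sH_s(m)\le m$. Hence
$$\max_H\sum_s\rho_s\sum_mb_m(1-e^{-H_s(m)})=\sum_mb_mG_\rho(m).\tag{6}$$

Let $B_s=\sum_{m\ge s}b_m$, which is positive because $b_T=w_1>0$. Note that $\sum_s\rho_sB_s=\sum_mb_mF_\rho(m)$. The minimum over $s$ in (2) equals the minimum of the double sum in (6) over all $\rho\ge0$ with $\sum_s\rho_sB_s=1$. That sum is concave in $H$ and linear in $\rho$, and both domains are compact and convex. The minimax theorem and (6) show that the two expressions in (2) are equal.

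Lemma 2 gives $\gamma\ge\alpha(w)$. For the converse, take a star with weights $\rho_1,\dots,\rho_T$, outbound for $\mathcal P^{\rm(ob)}$ and inbound otherwise. Giving connection $s$ rank $s$ yields value $\sum_mb_mF_\rho(m)$. The total intensity at ranks up to $m$ is at most $m$, so $\Phi^\star\le\sum_mb_mG_\rho(m)$. Hence $\gamma=\alpha(w)$, and Theorem 1 applies. ∎

### B.4 Proof of Theorem 3

**The bounds.** The kernel $H_s(m)=\mathbf 1[m\ge s]$ gives $\alpha(w)\ge1-1/e$.

For the upper bound, put $a=1-1/e$, $p(\sigma)=\sigma^{-1/e}$ and $\rho_s=\int_{s-1}^sp$. Then $F_\rho(m)=m^a/a$. Fix $m$ and let $\lambda=p(em)$. We have
$$\int_0^\infty\ln^+\frac{p(\sigma)}{\lambda}\,d\sigma=\frac1e\int_0^{em}\ln\frac{em}{\sigma}\,d\sigma=m.$$
Regard the maximizer for $G_\rho(m)$ as the step function $\sigma\mapsto h_{\lceil\sigma\rceil}$, equal to zero beyond $T$. It also has integral $m$, and it differs from $\ln^+(p/\lambda)$ on a set of positive measure. Integrating (W) gives
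$$G_\rho(m)<\int_0^{em}(p-\lambda)=(em)^a\Big(\frac1a-1\Big)=e^{-1/e}F_\rho(m).$$
This holds for every $m\in[T]$, so (2) gives $\alpha(w)<e^{-1/e}$.

**Profiles approaching the upper bound.** Fix an integer $n\ge2$ and put $R=\ln(T+1)$. Let $\xi$ be the random variable on $[1,T+1]$ with
$$W(x)=\Pr[\xi\ge x]=\Big(1-\frac{\ln x}{R}\Big)^n,$$
and let $\varphi$ be its density. Outside this interval, $W=1$ to the left and $W=0$ to the right. Define the profile by $b_m=\Pr[\lfloor\xi\rfloor=m]$.

Fix any $\rho\neq0$ and drop it from the notation. By (5), $F(m)\le G(\mu)+mG'(\mu)$ for all $m$ and $\mu>0$. Taking $m=\lfloor\xi\rfloor$ and $\mu=\xi/e$ gives
$$\mathbb E\,F(\lfloor\xi\rfloor)\le\mathbb E\big[G(\xi/e)+\xi\,G'(\xi/e)\big]=\int_0^\infty G'(u)\,\big[W(eu)+e^2u\,\varphi(eu)\big]\,du.\tag{7}$$
Define
$$C_n=\sup_{y\ge0}\ (1+ey)(1+y/n)^{-n}.$$
These functions of $y$ vanish at infinity and decrease with $n$ to $(1+ey)e^{-y}$, so the convergence is uniform by Dini's theorem. The limit has maximum $e^{1/e}$, attained at $y=1-1/e$. Thus $C_n$ decreases to $e^{1/e}$.

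For large $T$, the last bracket in (7) is at most $C_nW(u)$:

- If $u<1$, it is at most $1+en/R\le C_n$, and $W(u)=1$.
- If $u\ge1$ and $eu<T+1$, put $y=n/(R-\ln(eu))$. The bracket equals $(1+ey)W(eu)$, while $W(u)=(1+y/n)^nW(eu)$.
- If $eu\ge T+1$, it is zero.

Hence $\mathbb E\,F(\lfloor\xi\rfloor)\le C_n\,\mathbb E\,G(\xi)$.

Since $G$ is concave and $G(0)=0$, we have $G(\xi)\le(1+1/\lfloor\xi\rfloor)\,G(\lfloor\xi\rfloor)$. The first factor decreases in $\xi$ and the second increases, so they are negatively correlated. Therefore
$$\mathbb E\,F(\lfloor\xi\rfloor)\le C_n\big(1+\mathbb E[1/\lfloor\xi\rfloor]\big)\,\mathbb E\,G(\lfloor\xi\rfloor).$$
As $T\to\infty$, $W(x)\to1$ for each fixed $x$, so $\mathbb E[1/\lfloor\xi\rfloor]\to0$. The bound is uniform in $\rho$. Taking first $n$ and then $T$ large makes the right side of (2) arbitrarily close to $e^{-1/e}$.

**Density.** The first expression in (2) is continuous over real vectors $w\ge0$ with $w_1>0$. At $w=(1,0,\dots,0)$ it equals $1-1/e$, because some $s$ has $H_s(T)\le1$. Along the segment from this vector to the one just constructed, it takes every intermediate value. Rational profiles approximate each point of the segment. ∎

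### B.5 Proof of Theorem 4

The logarithm of the ratio of the two sides of (3) runs from $+\infty$ to $-\infty$ on $(0,\pi/6)$. Its derivative is at most
$$\tan\theta+(\pi/2+\theta)\sec^2\theta-\cos\theta\,(8\sin\theta+1/\sin\theta)<3.4-4.8.$$
So the root exists and is unique. Write $\alpha=\alpha^\star$.

**A continuous solution.** Put $\omega=1/(2\tan\theta)$ and $Y=(\pi/2+\theta)/\omega$. Then $\omega^2+1/4=1/\alpha$ and $\alpha\omega=\sin2\theta$. Define
$$u(y)=\frac{1-\alpha}{\alpha\omega}\,e^{y/2}\sin\omega y,\qquad v(y)=\int_0^yu.$$
We have $u''-u'+u/\alpha=0$, $u(0)=0$ and $u'(0)=(1-\alpha)/\alpha$. Integrating once gives
$$1-v=\alpha(1-u+u').\tag{8}$$
The derivative $u'(y)$ is a positive multiple of $e^{y/2}\cos(\omega y-\theta)$. It is positive on $[0,Y)$ and zero at $Y$. Equation (3) says that $u(Y)=1$, and (8) then gives $v(Y)=1$. So $u$ and $v$ are increasing bijections from $[0,Y]$ to $[0,1]$.

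For $\sigma,\mu\in[0,1]$, let $h(\sigma,\mu)=(v^{-1}(\mu)-u^{-1}(\sigma))^+$. We claim that
$$\int_0^1h(\sigma,\mu)\,d\sigma=\mu,\qquad\int_0^1\big(1-e^{-h(\sigma,\mu)}\big)\,d\mu=\alpha(1-\sigma).\tag{9}$$
With $\mu=v(y)$, the first integral is $\int_0^y(y-\psi)u'(\psi)\,d\psi=v(y)$. With $\sigma=u(\psi)$, the second is
$$Q(\psi)=\int_\psi^Y(1-e^{\psi-y})\,u(y)\,dy.$$
This function satisfies $Q-Q'=1-v$ and $Q(Y)=0$. By (8), so does $\alpha(1-u)$. The two functions therefore coincide, which proves (9).

**Lower bound.** Define
$$H_s(m)=\Big(1-\frac1T\Big)\cdot T\int_{(s-1)/T}^{s/T}h(\sigma,m/T)\,d\sigma+\frac1T\cdot\frac mT.$$
It is nondecreasing in $m$, and $\sum_sH_s(m)=m$ by (9). So it is a kernel. Apply Jensen's inequality, and bound each increasing sum over $m$ below by its integral. Using (9) and $\int_0^1(1-e^{-\mu})\,d\mu=1/e$, we get
$$\sum_m(1-e^{-H_s(m)})\ge\Big(1-\frac1T\Big)\alpha\Big(T-s+\frac12\Big)+\frac1e.$$
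Since $1/e>\alpha/2$, this is at least $(1-1/T)\,\alpha\,(T+1-s)$. The first expression in (2) gives the lower bound.

**Upper bound.** Let $p(\sigma)=e^{-u^{-1}(\sigma)}\le1$. Then $h(\cdot,\mu)=\ln^+(p/\lambda)$ for $\lambda=e^{-v^{-1}(\mu)}$. By (W) and (9), this function maximizes $\int_0^1p\,(1-e^{-h})$ among nonnegative functions of integral $\mu$. Call the maximum $\Gamma(\mu)$. It is increasing and at most 1, and (9) gives
$$\int_0^1\Gamma=\alpha J,\qquad\text{where }J=\int_0^1p(\sigma)(1-\sigma)\,d\sigma>0.$$
Take $\rho_s=T\int_{(s-1)/T}^{s/T}p$. Viewing vectors as step functions shows that $G_\rho(m)\le T\,\Gamma(m/T)$. Consequently,
$$\sum_mG_\rho(m)\le\alpha JT^2+T,\qquad\sum_mF_\rho(m)=\sum_s\rho_s(T+1-s)\ge JT^2.$$
The second expression in (2) gives $\alpha(\mathbf 1_T)\le\alpha+1/(JT)$. ∎

### B.6 Proof of Theorem 5

**The function behind part 1.** Put $A=16/25$. Define a continuous nondecreasing function $h$ by
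$$e^{-h(\lambda)}=\begin{cases}1,&0\le\lambda\le4/5,\\ A/\lambda^2,&4/5\le\lambda\le4/3,\\ 9/25,&\lambda\ge4/3,\end{cases}$$
and let $q=1-e^{-h}\le A$. Direct integration gives
$$\int_0^\infty\frac{h(\lambda)}{\lambda^2}\,d\lambda=\int_{4/5}^{4/3}\frac{h'(\lambda)}{\lambda}\,d\lambda=1,\qquad\int_0^\infty(A-q)=A,\qquad\int_0^1q=\frac1{25}.\tag{10}$$
Hence $\int_0^\beta q\ge A(\beta-1)$ for all $\beta\ge0$, with equality for $\beta\ge4/3$. Since $q$ is nondecreasing, also $\int_0^\beta q\ge\beta/25$ for $\beta\ge1$.

**Part 1, guarantee.** Let $H_s(m)=\int_{s-1}^sh(m/\sigma)\,d\sigma$. By (10), $\sum_{s\ge1}H_s(m)=m$. All increments in $m$ are nonnegative, so $H_1,\dots,H_T$ form a kernel.

For $s\le D$, Jensen's inequality and the monotonicity of $q$ give
$$V:=\sum_{m=1}^D(1-e^{-H_s(m)})\ge\int_{s-1}^s\sigma\int_0^{D/\sigma}q(\lambda)\,d\lambda\,d\sigma\ge\max\Big\{A\Big(D-s+\frac12\Big),\ \frac D{25}\Big\}.$$
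Thus $A(D+1-s)\le V+8/25\le(1+8/D)V$. As $D\ge L$, Lemma 2 gives $\gamma\ge AL/(L+8)$.

**Part 1, hard example.** Take an inbound star with connections $s=L,\dots,n$. Connection $s$ has weight $1/s^2$ and window length $\lfloor8s/3\rfloor$. Giving it rank $s$ yields
$$\mathrm{opt}\ge\sum_{s=L}^n\frac{\lfloor8s/3\rfloor+1-s}{s^2}\ge\frac53\ln\frac nL.\tag{11}$$

To bound $\Phi^\star$, define $E(\lambda)=\int_\lambda^{8/3}e^{-h}$ on $[0,8/3]$. On the three pieces of $h$, the product $\lambda E(\lambda)$ equals, respectively,
$$\lambda\Big(\frac85-\lambda\Big),\qquad A,\qquad\frac9{25}\lambda\Big(\frac83-\lambda\Big).$$
Each of these is at most $A$. Integration by parts and (10) also give
$$\int_0^{8/3}he^{-h}=\int_{4/5}^{4/3}h'E=A.$$

Consider feasible intensities, and write $z_{s,r}$ for that of connection $s$ at rank $r$. Put $y_s(\lambda)=\sum_{r\le\lceil\lambda s\rceil}z_{s,r}$. Connection $s$ contributes at most $\frac1s\int_0^{8/3}(1-e^{-y_s})$ to $\Phi$. By concavity,
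$$1-e^{-y_s}\le q+e^{-h}(y_s-h).$$
Since $\int_0^{8/3}q=5A/3$, the contribution is at most
$$\frac{2A}{3s}+\sum_rz_{s,r}\,\frac1sE\Big(\frac{r-1}s\Big).$$
The coefficient of $z_{s,r}$ is at most $A/(r-1)$ for $r\ge2$, and at most $8/5$ for $r=1$. Each rank has total intensity at most 1, and $r\le8n/3$. Therefore
$$\Phi^\star\le\frac{2A}3\ln n+A\ln n+O(1).$$
Comparing with (11) as $n\to\infty$ gives $\gamma\le A$. Theorem 1 completes part 1.

**Parts 2 and 3.** Take an outbound star with one connection of window length $D$ and weight $1/D$ for each $D=L,\dots,T$. Let $n=T-L+1$. Sending every truck at its deadline is feasible for both $\mathcal P^{\rm(ob)}$ and $\mathcal P$, and has value $n$.

A connection with total intensity $y$ contributes at most $1-e^{-y}$ to $\Phi$. The intensities sum to at most $T$, so $\Phi^\star\le n(1-e^{-T/n})$. Letting $T\to\infty$ gives $\gamma\le1-1/e$, and the reverse inequality always holds. Apply Theorem 1. ∎

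### B.7 Proof of Theorem 6

A hypergraph is *linear* if any two edges share at most one vertex. We use the following result, which goes back to Pippenger and Spencer (1989); the algorithmic form is due to Molloy and Reed (2000).

> For every $\varepsilon>0$ and every sufficiently large constant $\Delta$, the edges of a linear 3-uniform hypergraph of maximum degree at most $\Delta$ can be partitioned into at most $(1+\varepsilon)\Delta$ matchings in randomized polynomial time.

Fix $\varepsilon<1/2$, an integer $M$ that is large in terms of $\varepsilon$, and $L\ge4M/\varepsilon^2$. Call slot $t$ *early* if $t\le M/\varepsilon$. Under steady demand, a pair $(j,k)$ whose latest truck leaves in slot $t$ contributes $t\,d_{jk}$.

**Step 1: avoid early slots.** Maximize $\Phi$ with zero intensity in early slots. We show that this restricted maximum is at least $(1-\varepsilon)(1-1/e)\,\mathrm{opt}$.

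In an optimal schedule, give each truck that is not early intensity $1-\varepsilon$. Delay each early truck by $\lceil L/2\rceil$ slots, which keeps it admissible, and give it intensity $\varepsilon$. A common delay preserves both capacity constraints, so this is a convex combination of two feasible schedules.

A pair whose latest truck was not early keeps at least the fraction $1-e^{-(1-\varepsilon)}\ge(1-\varepsilon)(1-1/e)$ of its value. A pair whose latest truck was early keeps its whole value, since $(1-e^{-\varepsilon})L/2\ge M/\varepsilon$.

Let $z$ solve the restricted program to within $\varepsilon\cdot\mathrm{opt}$.

**Step 2: select trucks.** Select each truck independently with probability $1-e^{-z_{ijt}}$. Order all trucks by decreasing slot, with fixed tie-breaking. Credit each pair $(j,k)$ to the first selected truck that carries $k$ to $j$.

For a selected truck $f$ in slot $t$, let $\pi_f$ be $t$ times the sum of $d_{jk}$ over its credited pairs. Then $\mathbb E\sum_f\pi_f=\Phi(z)$. Only the latest selected truck on a connection can receive credit.

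**Step 3: create options.** Identify each unit of capacity with a door. Independently give every truck a uniformly random door at its FC and at its DS. The *options* of $f=(i,j,t)$ are the $M$ triples
$$\big\{f,\ (i,\text{outbound door},\tau),\ (j,\text{inbound door},D_{ij}+1-\tau)\big\},\qquad t-M<\tau\le t.$$
Each option has weight $\pi_f$. For a selected truck, $\tau\ge(1-\varepsilon)t$, because $t$ is not early.

Keep the options of the latest selected truck on each connection. They form a linear hypergraph. Indeed, two options of one truck share only the truck, and options on different connections cannot share both door vertices. Delete every option that meets a vertex of degree above $(1+\varepsilon)M$.

To bound the deleted weight, condition on $f$ being selected and fix one of its options. At either door vertex, count the other selected trucks with an option through that vertex, whether or not they were kept. Given the doors of $f$, this count is a sum of independent Bernoulli variables. Its mean is at most $M$, by the capacity constraints on $z$. By Chebyshev's inequality, it exceeds $(1+\varepsilon)M-1$ with probability at most $M/(\varepsilon M-1)^2\le\varepsilon$.

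Let $B$ be the event that neither count exceeds this bound, so $\Pr[B]\ge1-2\varepsilon$. If $B$ holds and $\pi_f>0$, the option survives. For fixed doors, both $\mathbf 1_B$ and $\pi_f$ are nonincreasing in the other selections. They are thus nonnegatively correlated, by Harris's inequality. Since $\pi_f$ does not depend on the doors,
$$\mathbb E[\pi_f\mathbf 1_B]\ge(1-2\varepsilon)\,\mathbb E\,\pi_f.$$
The surviving options therefore have expected total weight at least $(1-2\varepsilon)M\,\Phi(z)$.

**Step 4: choose a matching.** Partition the surviving options into at most $(1+\varepsilon)^2M$ matchings, and take the heaviest. It uses each door at most once per slot, so it is a feasible schedule. It covers at least $1-\varepsilon$ times its weight. Its expected value is at least
$$\frac{(1-\varepsilon)(1-2\varepsilon)}{(1+\varepsilon)^2}\,\Phi(z)\ge\big(1-1/e-O(\varepsilon)\big)\,\mathrm{opt}.$$
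Rescaling $\varepsilon$ proves the theorem. ∎

### B.8 Proof of Corollary 1

Each star in B.5 and B.6 has unit capacities. In each case we compared $\Phi^\star$ with an explicit schedule of value $\sum_s\rho_st_s$, where $t_s$ is the departure slot of connection $s$. As the stars grow, $\sum_s\rho_s=o(\sum_s\rho_st_s)$. The two sums have orders $T$ and $T^2$ in B.5, orders $1$ and $\ln n$ for the inbound star of B.6, and orders $\ln T$ and $T$ for the outbound star.

Apply the reduction of B.1 to a large such star, with $n$ and $\kappa$ now as in B.1. Split each slot into $\kappa$ subslots, sharing its demand equally among them. Multiply the window lengths by $\kappa$ and set all capacities to 1. Demand stays steady, and equal windows stay equal.

In the Yes case, a truck of slot $t$ and rank $r$ that uses the $l$-th set of the cover now leaves in subslot $\kappa(t-1)+l$. Its new rank is $\kappa r+1-l$. No two trucks collide at any facility, and the value is at least $n\sum_s\rho_s(t_s-1)$.

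In the No case, move each truck to the end of its original slot. This gives a feasible schedule of $\widehat N$ with at least the same value, so the upper bound of B.1 still applies. The ratio between the two cases therefore changes only by a factor $1+o(1)$. ∎
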